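# Wide Neighborhoods Can Beat Small Ones: Path-Following with $r$ Back-Solves per Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A high-order path-following algorithm for linear programming factors one Newton matrix per iteration and uses it for $r$ back-solves. We consider all deterministic feasible algorithms that see the constraint matrix only through these back-solves and never let the duality gap exceed its initial value. If such an algorithm keeps its iterates in a small neighborhood $\mathcal N_2(\beta)$, then in the worst case it needs $\Omega(\sqrt n/(r^{3/4}\log n))$ iterations to divide the gap by five, even from a central point. For $r\le n^{2/3}$ this bound is tight up to logarithmic factors. In a wide neighborhood $\mathcal N_\infty^-(\beta)$, the same task takes only $O(\sqrt n/r)$ iterations when $r$ lies between a constant and $\sqrt n$. Thus, in this model, wide neighborhoods are polynomially faster than small ones in the worst case. For $r=\sqrt n$ the counts are $O(1)$ and $\Omega(n^{1/8}/\log n)$.

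**Key words:** Linear programming, interior-point algorithm, wide neighborhood, high-order method, lower bound.

## 1 Introduction

We study the primal-dual pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank. Products, quotients and square roots of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a strictly feasible pair $(x,s)$, put $\mu=x^Ts/n$. The central path consists of the pairs with $xs=\mu e$. For $\beta\in(0,1)$, its small and wide neighborhoods consist of the strictly feasible pairs satisfying

$$\mathcal N_2(\beta):\ \|xs-\mu e\|\le(1-\beta)\mu,\qquad\qquad \mathcal N_\infty^-(\beta):\ xs\ge\beta\mu e .$$

Throughout, $L\ge1$ denotes precision: the goal is $\mu\le2^{-L}\mu^0$. Hidden constants depend only on $\beta$.

The classical iteration bounds are $O(\sqrt nL)$ in $\mathcal N_2$ (Monteiro and Adler [14]) and $O(nL)$ in $\mathcal N_\infty^-$ (Kojima et al. [11]). Computational experience ranks the two neighborhoods the other way. Hung and Ye [8] addressed this paradox through the power-series directions of Monteiro et al. [15], whose terms all come from one factorization. With $r$ terms they obtained $O(n^{(r+1)/(2r)}L)$ iterations in $\mathcal N_\infty^-$. Later, Peng et al. [17] brought large-update methods within a logarithmic factor of $\sqrt nL$, and Ai and Zhang [1] reached $O(\sqrt nL)$ in a wide neighborhood. These results show that wide neighborhoods can match small ones. They do not show that wide neighborhoods are better.

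Reusing a factorization is standard in practice (Mehrotra [13], Gondzio [6]). Its worst-case effect is less clear. For example, the quasi-Newton bounds of Gondzio and Sobral [7] are weaker than the corresponding Newton bounds. A separate line of work reduces the total arithmetic by operating on explicit matrices. It includes Karmarkar's partial updating [10], Vaidya [19], Cohen et al. [3], and the recent preprint [21], which makes logarithmically many long steps and recenters by solving a nonlinear equation.

The lower bounds of Todd and Ye [18], Deza et al. [5] and Allamigeon et al. [2] exploit the shape of the central path. They restrict the search directions or the trajectory between iterates, so they do not cover an algorithm that may jump to any point it can compute.

In this paper we compare the best algorithms in the two neighborhoods. Each iteration is given one factorization, $r$ back-solves, and unlimited further computation. Section 2 defines the model, in which algorithms are deterministic, feasible, and keep $\mu\le\mu^0$. Starting from a central point, we prove the following bounds, where $r_0$ depends only on $\beta$.

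| Neighborhood | Iterations | Range |
|---|---|---|
| $\mathcal N_\infty^-(\beta)$ | $O(\sqrt nL/r)$ (Theorem 5) | $r_0\le r\le\sqrt n$ |
| $\mathcal N_2(\beta)$ | $\Omega(\sqrt n/(r^{3/4}\log n))$ to reach $\mu^0/5$ (Theorem 10) | $r\ge1$ |
| $\mathcal N_2(\beta)$ | $O(\sqrt nL\,(\log r/r)^{3/4})$ (Theorem 12) | $r_0\le r\le n^{2/3}$ |

The main result is the lower bound. Together with the first line, it shows that one wide-neighborhood algorithm beats every small-neighborhood algorithm in the model by a factor $\Omega(r^{1/4}/\log n)$. We know of no earlier separation of this kind.

Several ingredients are borrowed. The lazy rescaling in Section 3 is Karmarkar's [10], and the invariant there resembles the neighborhood of [1]. The adversary in Section 5 follows Nemirovsky's resisting oracles [16], and Lemma 8 is the determinant argument for online leverage scores [4]. Section 6 uses a Peaceman–Rachford iteration [12] in a classical smoothing parametrization, which also appears in [21]. Saving matrix-vector products by learning part of a matrix is a theme of [9].

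Section 3 treats the wide neighborhood. Section 4 constructs the hard problems, Section 5 proves the lower bound, and Section 6 shows that its exponent is exact. Section 7 concludes.

## 2 The Generic $r$-Order Algorithm

Let $\mathcal A$ be the affine set of pairs $(x,s)$ that satisfy the equality constraints. Its direction space $\mathcal L$ has dimension $n$, and $u^Tv=0$ for $(u,v)\in\mathcal L$. Our two algorithms use only these two facts. They therefore also apply to the homogeneous self-dual embedding of Ye et al. [20], which supplies a central starting point for any linear program.

A *back-solve at the scaling* $d>0$ takes a vector $g$ and returns $(u,v)\in\mathcal L$ with

$$u/d+dv=g. \tag{1}$$

For $d=\sqrt{x/s}$ this is the Newton system $su+xv=\sqrt{xs}\,g$.

**The generic $r$-order algorithm in a neighborhood $\mathcal N$.** Given $(x^0,s^0)\in\mathcal N$, repeat:

1. Factor the Newton matrix at the current iterate.
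2. Make at most $r$ back-solves, each at the scaling $\sqrt{x/s}$ of the current iterate or an earlier one.
3. Choose a new iterate in $\mathcal N$ with $\mu\le\mu^0$.

Every choice may be an arbitrary deterministic function of the dimensions, the starting point, and all previous answers. The algorithm has no other access to the problem. Nothing is required of the points between iterates. Feasible versions of power-series methods and of multiple correctors obtain their directions in this way.

**Lemma 1.** *System (1) has a unique solution, and the map $R_d:g\mapsto u/d-dv$ is orthogonal. Moreover, for $(x,s),(x',s')\in\mathcal A$,*

$$x'^Ts'=s^Tx'+x^Ts'-x^Ts. \tag{2}$$

*Proof.* On $\mathcal L$ we have $\|u/d\pm dv\|^2=\|u/d\|^2+\|dv\|^2$, which gives the first two claims. Identity (2) restates $(x'-x)^T(s'-s)=0$. □

**Lemma 2.** *Let $d'$ arise from $d$ by changing one entry at a time, and let $H$ be the set of changed entries. Each change can be processed with at most one back-solve at $d$, after which (1) can be solved at $d'$ with two back-solves at $d$. Each of these tasks needs $O(n+|H|^2)$ further operations.*

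*Proof.* Put $R=R_d$, $\varrho=d'/d$ and $\tau=(\varrho^2-e)/(\varrho^2+e)$. In the unknown $a=u/d+dv$, the system at $d'$ reads

$$a-\tau\,(Ra)=2\varrho g/(\varrho^2+e).$$

Hence $a=g$ outside $H$. After one back-solve, $a_H$ is determined by a system with matrix $I-\operatorname{diag}(\tau_H)R_{HH}$, which is nonsingular because $|\tau_i|<1$. A second back-solve gives $(u,v)$.

We store the inverse of this matrix and the columns $Re_i$ for $i\in H$. A new index first borders the matrix with $\tau_i=0$. Changing one $\tau_i$ is then a rank-one update. □

## 3 Wide Neighborhoods: Algorithm 1 and Its Complexity

Fix an integer $k$ with $1\le k\le\sqrt n$, and set

$$\nu=\frac{1-\beta}4,\qquad \eta=\frac\nu{100},\qquad \delta=\frac\eta{50},\qquad h=\frac1{100\sqrt n},\qquad \kappa=(1-\nu)h .$$

Each iterate carries a number $\omega>0$ such that

$$x^Ts\le\frac{n\omega^2}{1-2\nu},\qquad \big\|(e-\sqrt{xs}/\omega)^+\big\|\le\delta. \tag{3}$$

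These inequalities imply $xs\ge(1-\delta)^2(1-2\nu)\mu e\ge\beta\mu e$. A point of $\mathcal N_\infty^-(\frac{1+\beta}2)$ satisfies them with $\omega^2=(1-2\nu)\mu$.

The algorithm splits its point into a well-centered part $(p,q)$ and a nonnegative surplus $(\xi,\sigma)$. When the scaling of $(p,q)$ drifts, mass is moved into the surplus. This keeps the number of rescalings small, and the wide neighborhood tolerates the large products that result.

**Algorithm 1 (one iteration).** Divide $\mathcal A$ by $\omega$, so that $\omega=1$. Factor at $d=\sqrt{x/s}$, and set

$$p=d\min(e,\sqrt{xs}),\quad q=\min(e,\sqrt{xs})/d,\quad \xi=x-p,\quad \sigma=s-q,\quad t=0.$$

At all times write

$$\rho=\sqrt{pq},\quad w=\sqrt{p/q},\quad z=w/d-e,\quad \phi=\sqrt{z^2+4\kappa^2e},\quad a=\tfrac12(\phi+z),\quad b=\tfrac12(\phi-z).$$

While $t<kh$, perform the following inner step.

1. Find $(\bar x,\bar s)\in\mathcal A$ with $(h\bar x-wa)/d=-d(h\bar s-b/w)$. Call this vector $f$, and put $\alpha=\min\{1,\eta/\|f\|\}$.
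2. Find $(u^c,v^c)\in\mathcal L$ with $u^c/d+dv^c=2(e-\rho)$.
3. Update simultaneously
$$p^+=p+\alpha df+u^c,\qquad q^+=q-\alpha f/d+v^c,$$
$$\xi^+=\xi+\alpha wa,\qquad \sigma^+=\sigma+\alpha b/w,\qquad t^+=t+\alpha h.$$
4. For every $i$ that now has $|z_i|>0.01$, *reset* $d_i:=w_i$.

Return $(p+\xi,\,q+\sigma)/(1+t)$, with $\omega^+=(1+(1-\nu)t)/(1+t)$. □

Steps 1 and 2 are systems of the form (1). An inner step adds $\alpha h(\hat x,\hat s)$ to $(p+\xi,q+\sigma)$, where

$$(\hat x,\hat s)=(\bar x,\bar s)+(u^c,v^c)/(\alpha h)\in\mathcal A .$$

So the returned point lies in $\mathcal A$. Call an inner step *damped* if $\alpha<1$. We use the potential

$$E=\sum_iG(z_i)+\phi^T(e-\rho),\qquad G(z)=z-\log(1+z).$$

**Lemma 3.** *Every inner step preserves $p,q>0$ and $\|e-\rho\|\le\delta$. Steps 1–3 satisfy*

$$\alpha h^2\hat x^T\hat s+E^+-E\le\alpha\kappa^2n+\begin{cases}\eta^2,&\alpha=1,\\-0.3\eta^2,&\alpha<1,\end{cases}$$

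*and each reset lowers $E$ by at least $\eta^2$.*

*Proof.* Initially $\|e-\rho\|\le\delta$ by (3). Let $U=(p^+-p)/d$ and $V=d(q^+-q)$. By Lemma 1,

$$\tfrac12(U+V)=e-\rho,\qquad \|\tfrac12(U-V)-\alpha f\|\le\delta,$$

so $\|U\|,\|V\|\le1.04\eta$. Put

$$u=U/(e+z),\quad v=(e+z)V,\quad M=\rho+\tfrac12(u+v),\quad N=\tfrac12(u-v).$$

Since $\|z\|_\infty\le0.01$,

$$\|M-e\|\le0.011\eta,\qquad \|N-\alpha f\|\le0.031\eta. \tag{4}$$

Therefore $p^+=w(M+N)$ and $q^+=(M-N)/w$ are positive, and $\rho^+=\sqrt{M^2-N^2}$. From $0\le M-\rho^+\le N^2/M$ we get $\|M-\rho^+\|_1\le1.07\eta^2$. As $\eta\le1/400$, it follows that $\|e-\rho^+\|\le0.014\eta\le\delta$.

Next, $e+z^+=(e+z)\exp(\ell)$ with $\ell=\operatorname{artanh}(N/M)$. By (4), $\|\ell-N\|_1\le0.02\eta^2$ and $\|\ell\|\le1.04\eta$. Componentwise,

$$G(z^+)-G(z)\le z\ell+0.51\ell^2,\qquad |\phi^+-\phi|\le|z^+-z|\le1.02|\ell|.$$

Also $b^Tu+a^Tv=\phi^T(M-\rho)-z^TN$ and $\phi\le0.03e$. Adding these relations gives

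$$b^Tu+a^Tv+E^+-E\le\phi^T(M-\rho^+)+z^T(\ell-N)+0.51\|\ell\|^2+1.02\delta\|\ell\|\le0.61\eta^2 .$$

Because $\alpha h\hat x=w(\alpha a+u)$, $\alpha h\hat s=(\alpha b+v)/w$ and $ab=\kappa^2e$,

$$\alpha h^2\hat x^T\hat s=\alpha\kappa^2n+b^Tu+a^Tv+u^Tv/\alpha .$$

Here $u^Tv=\|M-\rho\|^2-\|N\|^2\le0.001\eta^2-\|N\|^2$. In a damped step, (4) gives $\|N\|\ge0.969\eta$, so $u^Tv/\alpha\le-0.93\eta^2$. This proves the inequality in both cases.

At a reset, $0.01<|z_i|<0.013$, and $E$ falls by at least $0.49z_i^2-\delta|z_i|\ge\eta^2$. □

**Lemma 4.** *The number $K$ of damped steps plus resets in an iteration is at most $24k/\nu^2$. The returned point satisfies (3), and $\omega^+\le1-\nu kh/2$.*

*Proof.* Initially $E\le2\kappa\sqrt n\,\delta\le0.02\delta$. At all times,

$$E\ge\sum_i\big(0.49z_i^2-|z_i||1-\rho_i|\big)-0.02\delta\ge-\delta^2-0.02\delta .$$

So the net decrease of $E$ is at most $0.05\delta=0.1\nu h^2n$.

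Let $\Gamma$ be the sum of $\alpha h\,\hat x^T\hat s$ over the steps so far. Since $\eta^2=\nu^2h^2n$ and $\kappa^2n+\eta^2\le(1-\nu)h^2n$, Lemma 3 yields

$$\Gamma+0.3\nu^2hnK\le(1-\nu)nt+0.1\nu hn. \tag{5}$$

On the other hand, (2) gives

$$\Gamma=s^T(p+\xi-x)+x^T(q+\sigma-s)-t\,x^Ts .$$

The vectors $\xi,\sigma$ only increase, and $sp+xq\ge2\sqrt{xs}\,\rho$ with equality at the start. Using $x^Ts\le2n$, we obtain

$$\Gamma\ge-4\delta\sqrt{2n}-2nt\ge-hn-2nt.$$

Since $t<(k+1)h$, inequality (5) gives $K\le24k/\nu^2$. In particular, the loop ends.

At the end $t\ge h$, so $\Gamma\le nt$. By (2), the new gap is $(x^Ts+\Gamma)/(1+t)$. The first part of (3) now follows from

$$(1+(1-2\nu)t)(1+t)\le(1+(1-\nu)t)^2.$$

The second part follows from the Cauchy–Schwarz inequality, which gives

$$\sqrt{(p+\xi)(q+\sigma)}\ge\rho+(1-\nu)te.$$

Finally, $\omega^+=1-\nu t/(1+t)\le1-\nu kh/2$. □

**Theorem 5.** *Let $100/\nu^2\le r\le\sqrt n$ and $k=\lfloor\nu^2r/100\rfloor$. From any point of $\mathcal N_\infty^-(\frac{1+\beta}2)$, Algorithm 1 is an $r$-order algorithm in $\mathcal N_\infty^-(\beta)$ that reaches $\mu\le2^{-L}\mu^0$ in $O(\sqrt nL/r)$ iterations. Besides its factorization and back-solves, an iteration uses $O(rn)$ arithmetic operations and square roots.*

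*Proof.* There are at most $k$ undamped steps. By Lemmas 2 and 4, an iteration uses at most $4(k+K)\le r$ back-solves, and $|H|^2\le r^2\le n$. Lemma 4 and (3) give $\mu\le\mu^0$ and the iteration bound. □

## 4 Small Neighborhoods: A Family of Hard Problems

For a subspace $W\subset R^n$ of dimension $\lfloor n/2\rfloor$, let $LP(W)$ have $\ker A=W$, right-hand side $Ae$, and cost vector $e$. Then $\mathcal A=(e+W)\times(e+W^\perp)$, and $(e,e)$ is central with $\mu^0=1$. Symbols local to Section 3 are reused from here on.

Split the coordinates into a single coordinate $0$, a *bulk* $I$ of size $n_0$, and *blocks* $C_1,\dots,C_{2J}$ of size $m$. Write $N_j=C_{2j-1}$ and $B_j=C_{2j}$, and put

$$\kappa=\frac1{2J},\qquad \lambda=\frac{\kappa^2n_0}m .$$

In this section we assume $J\ge40$, $m\ge2$, $n_0\ge10^6$ and $\lambda\ge50$.

Given numbers $w_0,\dots,w_{2J}$, and $w_{2J+1}=0$, define two vectors that are constant on the bulk and on each block:

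| | coordinate $0$ | on $I$ | on $N_j$ | on $B_j$ |
|---|---|---|---|---|
| $u$ | $0$ | $-\kappa w_0$ | $w_{2j}-w_{2j-2}$ | $\lambda w_{2j}$ |
| $v$ | $0$ | $-\kappa w_1$ | $\lambda w_{2j-1}$ | $w_{2j+1}-w_{2j-1}$ |

Let $U_0$ and $V_0$ be the spaces of all such $u$ and $v$. The vector $u$ depends only on the even-indexed $w_i$, and $v$ only on the odd-indexed ones. Moreover,

$$u^Tv=n_0\kappa^2w_0w_1+m\lambda\sum_{i=1}^{2J}w_i(w_{i+1}-w_{i-1})=0 .$$

Thus $U_0\perp V_0$. Their dimensions are $J+1$ and $J$. So $U_0+V_0$ consists of all vectors that vanish at $0$ and are constant on each of the $2J+1$ groups $I,C_1,\dots,C_{2J}$.

For the rest of this section, suppose that

$$U_0\subset W\subset V_0^\perp,\qquad (x,s)\in\mathcal N_2(\beta),\qquad \mu\le1.$$

Write $\bar x_G,\bar s_G$ for the averages over a group $G$. Averaging over groups and zeroing coordinate $0$ is the orthogonal projection onto $U_0+V_0$. It maps $x-e$ into $U_0$ and $s-e$ into $V_0$, and so determines $w_0,\dots,w_{2J}$.

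The first lemma shows that a point of the small neighborhood is nearly constant on each block.

**Lemma 6.** *(i) On every block $C$ we have $\bar x_C\bar s_C\le4$, $x_i\le21/\bar s_C$ and $s_i\le21/\bar x_C$.*

*(ii) Summing over all blocks,*

$$\sum_C\bar s_C^2\|x_C-\bar x_Ce\|^2\le15^2,\qquad \sum_C\bar x_C^2\|s_C-\bar s_Ce\|^2\le15^2 .$$

*(iii) $|\bar x_I\bar s_I-\mu|\le0.01$.*

*Proof.* Let $\omega=\sqrt{xs}$. Then $\omega_i^2\le2$ and $\|\omega-\sqrt\mu e\|\le1$. For each group put

$$\rho_G=\sqrt{\bar x_G\bar s_G},\qquad E_G=|G|(\rho_G^2-\bar\omega_G^2).$$

By Cauchy–Schwarz, $E_G\ge0$. The vectors $x-e$ and $s-e$ are orthogonal, and so are their projections onto $U_0+V_0$. Hence

$$\sum_GE_G=(x_0-1)(s_0-1)+\sum_G\|\omega_G-\bar\omega_Ge\|^2\le(1+x_0s_0)+1\le4 .$$

This gives $\rho_C^2\le2+4/m\le4$. It also gives (iii), since $|\bar\omega_I-\sqrt\mu|\le n_0^{-1/2}$.

For $i$ in a block $C$, let $X_i=x_i\bar s_C$ and $S_i=s_i\bar x_C$. Then $\sqrt{X_iS_i}=\rho_C\omega_i\le\sqrt8$, and

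$$\|\sqrt X-\sqrt S\|^2=\sum_C2m\rho_C(\rho_C-\bar\omega_C)\le2\sum_CE_C\le8 .$$

So $\sqrt{X_i},\sqrt{S_i}\le8^{1/4}+8^{1/2}<4.52$, which completes (i).

Finally, $X_i-\rho_C\omega_i=\sqrt{X_i}(\sqrt{X_i}-\sqrt{S_i})$. Thus $X$ is within distance $4.52\sqrt8+2<15$ of the vector equal to $\rho_C\sqrt\mu$ on each block $C$. The same holds for $S$. The blockwise average is the closest blockwise constant vector, so (ii) follows. □

Put $a_i=1+\lambda w_i$ and $b_i=1+w_{i+1}-w_{i-1}$. On $C_i$, the pair $(\bar x,\bar s)$ equals $(a_i,b_i)$ for even $i$ and $(b_i,a_i)$ for odd $i$. Call $C_i$ *tight* if $b_i<0.1$. The blocks can become tight only in order.

**Lemma 7.** *(i) The tight blocks are $C_1,\dots,C_{i^*}$ for some $i^*\ge0$, and $a_i\ge0.45\lambda(i^*-i)$ for $0\le i<i^*$.*

*(ii) If $i^*\ge1.8J+1$, then $x_0s_0\le0.74$.*

*(iii) If $i^*<2J$, then $\mu>1/5$.*

*Proof.* We have $a_{i-1}=a_{i+1}+\lambda(1-b_i)$, and $a_1,\dots,a_{2J+1}$ are positive. If $C_i$ is tight, then $a_{i-1}\ge a_{i+1}+0.9\lambda$. For $i\ge2$, Lemma 6(i) then gives $b_{i-1}\le4/(0.9\lambda)<0.1$. Induction proves (i).

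In case (ii), part (i) gives $w_0,w_1\ge0.8J$. So $\bar x_I,\bar s_I\le0.6$, and $\mu\le0.37$ by Lemma 6(iii). Hence $x_0s_0\le2\mu\le0.74$.

In case (iii), $a_{2J}\le40$, so $w_{2J}<1$. Since $b_i>0$, we have $w_{i-1}<w_{i+1}+1$, whence $w_0<J+1$ and $w_1<J$. Thus $\bar x_I\bar s_I>0.24$, and Lemma 6(iii) applies. □

## 5 The Lower Bound

An adversary will answer the back-solves so that the algorithm knows no way to change $x_0$ or $s_0$ without creating fluctuations in certain blocks. Once those blocks are tight, Lemma 6 forces $x_0,s_0\approx1$, contrary to Lemma 7(ii). The adversary uses up one pair of blocks per iteration, and the algorithm cannot get past that pair.

The first lemma supplies usable blocks. Let $\epsilon=n^{-3}$, and regard $R^{Jm}$ as $J$ blocks of size $m$. Let $\Theta_j$ be the diagonal matrix equal to $1$ on blocks $1,\dots,j$ and to $\epsilon$ elsewhere. For a subspace $Y$, let $P_j$ be the orthogonal projector onto $\Theta_jY$, and let $\ell_j(Y)$ be the trace of its $j$th diagonal block.

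**Lemma 8.** *Each $\ell_j(Y)$ is nondecreasing in $Y$, and $\sum_j\ell_j(Y)\le9\dim Y\,\log n$. If $\ell_j(Y)\le m/400$, then block $j$ has a subspace of codimension at most $m/4$ on which the map $h\mapsto f=\Theta_j(I-P_j)h$ satisfies*

$$f\perp Y,\qquad \|f-h\|\le0.1\|h\|,\qquad \|\Theta_j^{-1}f\|\le\|h\| .$$

*Proof.* Monotonicity holds because projectors increase with their range. Let $Z$ be a basis matrix of $Y$, let $Z_j$ be its $j$th block of rows, and put $G_j=Z^T\Theta_j^2Z$. Then

$$G_{j-1}=G_j-(1-\epsilon^2)Z_j^TZ_j,\qquad \ell_j=\operatorname{tr}(G_j^{-1}Z_j^TZ_j).$$

Concavity of $\log\det$ gives $(1-\epsilon^2)\ell_j\le\log\det G_j-\log\det G_{j-1}$. Summing and using $G_0=\epsilon^2G_J$ proves the bound on $\sum_j\ell_j$.

If $\ell_j\le m/400$, then at most $m/4$ eigenvalues of the $j$th diagonal block of $P_j$ exceed $0.01$. On the span of the other eigenvectors, $\|P_jh\|\le0.1\|h\|$. Since $\Theta_jh=h$, the three properties follow. □

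The second lemma answers one back-solve. Let $U\perp V$ be subspaces with $\dim U+\dim V\le n-3$. Given $d>0$, let $\Pi$ be the orthogonal projector onto $Z=(U/d+dV)^\perp$. For $p\perp V$ and $q\perp U$, put $\hat p=\Pi(p/d)$ and $\check q=\Pi(dq)$. Then $\hat p\in(p+U)/d$ and $\check q\in d(q+V)$, so

$$\hat p^T\check q=p^Tq. \tag{6}$$

**Lemma 9.** *Let $p,f\perp V$ and $q,f'\perp U$, with $p^Tq=1$ and $f^Tf'=0$. Suppose that $\hat f$ and $\check f'$ have norm $2$ and are both orthogonal to $g$, $\hat p$ and $\check q$. Then there are $u,v$ with $u/d+dv=g$ and*

$$u\perp V,\quad v\perp U,\quad u\perp v,\quad v\perp p+f,\quad u\perp q+f' .$$

*Proof.* Write $g=u^0/d+dv^0+g_Z$, with $u^0\in U$, $v^0\in V$ and $g_Z\in Z$. Put $P=\hat p+\hat f$ and $Q=\check q+\check f'$. By (6), for all scalars $\alpha,\gamma$,

$$\|\alpha P+\gamma Q\|^2-\|\alpha\hat p-\gamma\check q\|^2=4(\alpha^2+\alpha\gamma+\gamma^2)\ge0 .$$

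Hence the functional

$$\alpha P+\gamma Q\ \mapsto\ g_Z^T(\alpha P-\gamma Q)=g_Z^T(\alpha\hat p-\gamma\check q)$$

is well defined and has norm at most $\|g_Z\|$. So some $y\in Z$ with $\|y\|\le\|g_Z\|$ satisfies $y^TP=g_Z^TP$ and $y^TQ=-g_Z^TQ$. Adding a vector of $Z$ orthogonal to $P$ and $Q$, we arrange $\|y\|=\|g_Z\|$. Now take

$$u=u^0+d(g_Z+y)/2,\qquad v=v^0+(g_Z-y)/(2d).$$

Then $u\perp V$ and $v\perp U$ by the definition of $Z$. The remaining three inner products are $(\|g_Z\|^2-\|y\|^2)/4$, $(g_Z-y)^TP/2$ and $(g_Z+y)^TQ/2$, and all three vanish. □

We can now prove the main result.

**Theorem 10.** *For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. For all $n\ge2$ and $r\ge1$, and every deterministic $r$-order algorithm in $\mathcal N_2(\beta)$ in the sense of Section 2, there is a problem $LP(W)$ on which the algorithm, started at $(e,e)$, needs at least*

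$$c_\beta\,\frac{\sqrt n}{r^{3/4}\log n}$$

*iterations to reach $\mu\le\mu^0/5$.*

*Proof.* **Parameters.** Put $\Lambda=470/\sqrt\beta$ and $m=\lceil10^6r\log n\rceil$. Let $J$ be the largest multiple of $40$ not exceeding $c_0\sqrt n/(r^{3/4}\log n)$, where $c_0$ is a small constant depending on $\beta$. We take $c_\beta=c_0/80$.

If $J=0$, the claim is trivial. Otherwise $r\le n^{2/3}$, and a small $c_0$ forces $n$ to be large. For sufficiently small $c_0$ we then have

$$n_0=n-1-2Jm\ge n/2,\qquad \lambda=\frac{n_0}{4J^2m}\ge10^4\Lambda\sqrt r\log n, \tag{7}$$

and the assumptions of Section 4 hold. It suffices to show that $\mu>1/5$ during the first $J/40$ iterations.

**The adversary's state.** The adversary keeps orthogonal subspaces $U\supset U_0$ and $V\supset V_0$, to which it adds the two parts of each answer. Every $W$ with $U\subset W\subset V^\perp$ is consistent with all answers so far. Throughout,

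$$\dim(U+V)\le2J+1+2rJ/40\le3rJ<n/4.$$

Every iterate must lie in $(e+U)\times(e+V)$. Otherwise some consistent $W$ of dimension $\lfloor n/2\rfloor$ would make it infeasible.

The adversary also keeps two certificates $p\perp V$ and $q\perp U$, both initially equal to the unit vector $e_0$. The vector $p-e_0$ is supported on $B=\bigcup_jB_j$, and $q-e_0$ on $N=\bigcup_jN_j$. Thus $p^Tq=1$.

Iteration $t$ uses an index $j_t$, with $0.9J=j_0<j_1<\cdots<J$. We prove by induction that

$$\text{the iterate produced by iteration }t\text{ has }i^*\le2j_t . \tag{8}$$

The starting point has $i^*=0$. By Lemma 7(iii), statement (8) implies the theorem.

**Choice of $j_t$.** At the start of iteration $t$, apply Lemma 8 in four ways: to the restrictions of $U+V$ to $B$ and to $N$, each with the blocks in increasing and in decreasing order. Call $j$ *bad* if one of the four numbers belonging to $B_j$ and $N_j$ exceeds $m/400$. The number of bad indices is at most

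$$4\cdot27rJ\log n\cdot400/m\le J/20 .$$

Let $j=j_t$ be the least index above $j_{t-1}$ that is not bad. Indices skipped earlier are still bad, by monotonicity. Therefore $j_t$ exists, and $j_t\le0.9J+J/20+t<J$.

**Available scalings.** By induction, every iterate so far has $\mu>1/5$, so $x_is_i\ge\beta/5$. Also, none of its blocks $N_l,B_l$ with $l\ge j$ is tight. By Lemma 6(i), its scaling $d=\sqrt{x/s}$ satisfies

$$d_i\le\Lambda\ \text{ on }B_l,\qquad 1/d_i\le\Lambda\ \text{ on }N_l\qquad(l\ge j). \tag{9}$$

By (2), $e^Tx+e^Ts\le2n$. Hence $d_i,1/d_i\le\Lambda n$ for all $i$.

**Answering a back-solve $(d,g)$.** Lemma 8 provides a space of vectors $h$ on $B_j$, of dimension at least $m/2$, with two linear maps on it. The map $h\mapsto f$ belongs to the increasing order, and $h\mapsto\tilde f$ to the decreasing order. Both images are supported on $B$ and are orthogonal to the space $U+V$ as it stood at the start of the iteration.

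Choose $h\ne0$ so that:

- $f$ is orthogonal to the vectors added to $V$ in this iteration;
- $\tilde f$ is orthogonal to the vectors added to $U$ in this iteration;
- $\hat f$, formed with the current $U$ and $V$, is orthogonal to $g$, $\hat p$ and $\check q$.

These are at most $2r+3<m/2$ linear conditions.

By Lemma 8, $f^T\tilde f\ge0.79\|h\|^2$. By its third property for the decreasing order, together with (9) and $\epsilon n\le1$, we have $\|d\tilde f\|\le\Lambda\|h\|$. Since $\hat f\in(f+U)/d$ and $\tilde f\perp U$,

$$0.79\|h\|^2\le f^T\tilde f=\hat f^T(d\tilde f)\le\Lambda\|\hat f\|\,\|h\| .$$

Scale $h$ so that $\|\hat f\|=2$. Then $\|\Theta_j^{-1}f\|\le\|h\|\le3\Lambda$. Choose the sign of $h$ so that $\Theta_j^{-1}f$ has nonpositive inner product with the sum of its predecessors in this iteration.

Construct $f'$ on $N$ in the same way, exchanging $U$ with $V$ and $d$ with $1/d$. The supports are disjoint, so $f^Tf'=0$. Answer with the pair $(u,v)$ of Lemma 9, and replace $p,q$ by $p+f,\,q+f'$. This preserves all the orthogonality relations.

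Let $p^t,q^t$ be the total changes of $p,q$ in iteration $t$. The choice of signs gives

$$\|\Theta_{j_t}^{-1}p^t\|,\ \|\Theta_{j_t}^{-1}q^t\|\le3\Lambda\sqrt r . \tag{10}$$

Both vectors are orthogonal to $U_0+V_0$, so they sum to zero on every block.

**The new iterate.** Suppose the new iterate $(x,s)$ violates (8), so that $i^*\ge2j_t+1$. Since $x-e\in U$ and $q\perp U$,

$$x_0-1=-\sum_{\tau=1}^t(q^\tau)^Tx^\perp ,$$

where $x^\perp$ is $x$ on the blocks minus its blockwise average.

By Lemma 7(i), every block $N_l$ with $l\le j_\tau$ has $\bar s\ge0.45\lambda(t-\tau+1)$. By Lemma 6(ii), the norm of $x^\perp$ on the union of these blocks is at most $34/(\lambda(t-\tau+1))$. On the other blocks its norm is at most $2n$. From (10) and (7),

$$|x_0-1|\le3\Lambda\sqrt r\sum_{\tau=1}^t\Big(\frac{34}{\lambda(t-\tau+1)}+2n\epsilon\Big)\le\frac{102\Lambda\sqrt r\log n}\lambda+\frac{6\Lambda\sqrt r\,J}{n^2}\le0.1 .$$

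The same argument with $p$ and the blocks $B_l$ gives $|s_0-1|\le0.1$. Thus $x_0s_0\ge0.81$. But $i^*\ge1.8J+1$, so Lemma 7(ii) gives $x_0s_0\le0.74$. This contradiction proves (8).

After $J/40$ iterations, fix any consistent $W$ of dimension $\lfloor n/2\rfloor$. The algorithm is deterministic, so it makes the same run on $LP(W)$. □

Theorems 5 and 10 together give the separation.

**Corollary 11.** *Fix the widths of both neighborhoods, and let $r$ be as in Theorem 5. To divide the gap by five from a central point, every $r$-order algorithm in $\mathcal N_2$ needs, in the worst case, $\Omega(r^{1/4}/\log n)$ times as many iterations as Algorithm 1. For $r=\lfloor\sqrt n\rfloor$, the counts are $\Omega(n^{1/8}/\log n)$ and $O(1)$.*

## 6 Algorithm 2 and Its Complexity

We now show that the exponent $3/4$ is exact. Let $1\le k\le\sqrt n$, and set

$$\theta=k^{2/3},\qquad \gamma=1-\frac k{2\sqrt n},\qquad \varepsilon=\frac{1-\beta}{100\,\theta}.$$

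Scale the current iterate in $\mathcal N_2(\beta)$ so that $\mu=1$ and $x=s=v$. Then $\|v\|^2=n$, $v\ge\sqrt\beta e$ and $\|v-e\|\le1$. With $R$ the orthogonal map of Lemma 1, define

$$\phi(z)=\sqrt{z^2+4\gamma^2e},\qquad T(z)=R(\phi(z)-2v).$$

For every $z$, the pair

$$x(z)=\tfrac12(\phi(z)+T(z)),\qquad s(z)=\tfrac12(\phi(z)-T(z))$$

lies in $\mathcal A$, and

$$x(z)s(z)=\gamma^2e+\tfrac14(z^2-T(z)^2). \tag{11}$$

The central point $(x^*,s^*)$ with $\mu=\gamma^2$ gives a fixed point $z^*=x^*-s^*$ of $T$.

**Algorithm 2 (one iteration).** Start with $z=0$ and $H=\emptyset$, and repeat:

1. Keeping $z_i$ fixed for $i\notin H$, solve $z_H=T(z)_H$.
2. Find the largest $\alpha\in[0,1]$ for which $|z_i+\alpha(T(z)_i-z_i)|\le2\theta$ for all $i\notin H$.
3. If $\alpha=1$ and $\|T(z)-z\|\le\varepsilon$, return $(x(z),s(z))$.
4. Set $z:=z+\alpha(T(z)-z)$. If $\alpha<1$, add to $H$ a new index with $|z_i|=2\theta$, and store $Re_i$.

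Given the stored columns, one back-solve determines $T(z)$ as a function of $z_H$. Solving the equation in Step 1 exactly is therefore permitted in the model. We make no claim about its arithmetic cost.

**Theorem 12.** *There is $r_0=r_0(\beta)$ such that, for $r_0\le r\le n^{2/3}$ and a suitable $k$, Algorithm 2 is an $r$-order algorithm in $\mathcal N_2(\beta)$. From any point of $\mathcal N_2(\beta)$, it reaches $\mu\le2^{-L}\mu^0$ in $O(\sqrt nL(\log r/r)^{3/4})$ iterations.*

*Proof.* If $z_H=\tau T(z)_H$ with $\tau\in[0,1]$, then $\|z_H\|^2\le\|\phi(z)-2v\|^2$. Expanding the right side bounds $v_H^T\phi(z_H)$ independently of $\tau$. So Step 1 has a solution by Schaefer's fixed-point theorem.

Expanding $\|z^*\|^2=\|\phi(z^*)-2v\|^2$ gives

$$v^T(\phi(z^*)-2\gamma e)=\|v-\gamma e\|^2\le4k^2.$$

Consequently,

$$\sum_i\frac{(z_i^*)^2}{|z_i^*|+4}=O(k^2). \tag{12}$$

For $i\notin H$, let $\bar z_i$ be the point of $[-2\theta,2\theta]$ nearest to $z_i^*$. Put

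$$\Delta_i=|z_i-z_i^*|,\qquad \Delta_i'=|z_i-\bar z_i|,\qquad \Phi_i=\Delta_i^2-(\bar z_i-z_i^*)^2 .$$

Then $(\Delta_i')^2\le\Phi_i\le2\Delta_i\Delta_i'$. Let $\Phi=\sum_{i\notin H}\Phi_i$. Initially $\Phi_i\le\min\{(z_i^*)^2,4\theta|z_i^*|\}$, so $\Phi=O(k^2\theta)$ by (12).

The scalar function $\phi$ has slope at most $1$ in absolute value, and at most $1-1/(10\theta^2)$ on $[-2\theta,2\theta]$. For $i\notin H$ this gives

$$(\phi(z_i)-\phi(z_i^*))^2\le\Delta_i^2-\frac{\Delta_i\Delta_i'}{10\theta^2}\le\Delta_i^2-\frac{\Phi_i}{20\theta^2}.$$

Since $\|T(z)-z^*\|=\|\phi(z)-\phi(z^*)\|$ and $T(z)_H=z_H$, we obtain

$$\sum_{i\notin H}(T(z)_i-z_i^*)^2\le\sum_{i\notin H}\Delta_i^2-\frac\Phi{20\theta^2}.$$

By convexity, Step 4 multiplies $\Phi$ by at most $1-\alpha/(20\theta^2)$.

An index added to $H$ either has $|z_i^*|>\theta$ or removes at least $\theta^2$ from $\Phi$. By (12) and the initial bound on $\Phi$, there are $O(k^2/\theta)$ indices of each kind.

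When $\alpha=1$, both $z$ and $T(z)$ are within $\sqrt\Phi$ of $\bar z$ outside $H$. So $\|T(z)-z\|\le2\sqrt\Phi$, and there are $O(\theta^2\log2k)$ such steps. In all, the iteration uses $O(k^{4/3}\log2k)$ back-solves.

At termination, (11) gives

$$\|x(z)s(z)-\gamma^2e\|\le\theta\varepsilon=(1-\beta)/100.$$

Since $\gamma\ge1/2$ and $x(z)+s(z)>0$, the new point is positive. It lies in $\mathcal N_2(\beta)$ and has $\mu\le1-k/(3\sqrt n)$. Taking $k$ to be a small multiple of $(r/\log r)^{3/4}$ completes the proof. □

## 7 Conclusion

We close with what these results do and do not establish.

- In the cost model that motivates high-order methods, worst-case theory favors the wide neighborhood. There, $r\le\sqrt n$ back-solves reduce the iteration count by a factor of order $r$. In a small neighborhood the best possible factor is $r^{3/4}$, up to logarithms.

- The advantage comes from being allowed to stop at inaccurate points. A small neighborhood forces the algorithm to compute its smallest variables to high relative accuracy before it may factor again. A wide neighborhood lets it leave a surplus in them.

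- The lower bound is a black-box result for deterministic algorithms with $\mu\le\mu^0$. It does not apply to randomized algorithms or to algorithms that inspect the entries of $A$. It concerns a fixed reduction of the gap, and we have not shown that it grows linearly with $L$. The two-sided $\ell_\infty$ neighborhood is also not covered.

- The separation is asymptotic and requires $r$ to grow faster than $\log^4n$. The constants are large, and Algorithm 1 is not a power-series method. The result therefore does not by itself explain the behavior of codes that use only a few corrections.

## References

[1] W. Ai and S. Zhang, "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP," *SIAM Journal on Optimization* 16 (2005) 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

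[3] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* 68 (2021).

[4] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *Theory of Computing* 16 (2020).

[5] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1–14.

[6] J. Gondzio, "Multiple centrality corrections in a primal-dual method for linear programming," *Computational Optimization and Applications* 6 (1996) 137–156.

[7] J. Gondzio and F. N. C. Sobral, "Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming," arXiv:2208.08771 (2022).

[8] P.-F. Hung and Y. Ye, "An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods," *SIAM Journal on Optimization* 6 (1996) 570–586.

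[9] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347 (2026).

[10] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[11] M. Kojima, S. Mizuno, and A. Yoshise, "A primal-dual interior point algorithm for linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer, New York, 1989) 29–47.

[12] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis* 16 (1979) 964–979.

[13] S. Mehrotra, "On the implementation of a primal-dual interior point method," *SIAM Journal on Optimization* 2 (1992) 575–601.

[14] R. D. C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part I: Linear programming," *Mathematical Programming* 44 (1989) 27–41.

[15] R. D. C. Monteiro, I. Adler, and M. G. C. Resende, "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension," *Mathematics of Operations Research* 15 (1990) 191–214.

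[16] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity* 8 (1992) 153–175.

[17] J. Peng, C. Roos, and T. Terlaky, "Self-regular functions and new search directions for linear and semidefinite optimization," *Mathematical Programming* 93 (2002) 129–171.

[18] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996) 233–252.

[19] P. M. Vaidya, "Speeding-up linear programming using fast matrix multiplication," in: *Proceedings of the 30th IEEE Symposium on Foundations of Computer Science* (1989) 332–337.

[20] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53–67.

[21] "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).
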